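\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\T}{\mathcal T}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\begin{frontmatter}

\title{A Sharp Worst-Case Rate for Online Feedback Optimization\\ with Unknown Plant Time Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Online Feedback Optimization (OFO) regulates a stable plant to an optimal steady state using output measurements. Its usual guarantees need a controller tuned to be slow, a dynamic model, or a gain condition that is enforced by biasing the cost. We construct a sampled controller that needs none of these. It applies to globally Lipschitz, exponentially stable plants with a nonvanishing steady-state response, and to any Lipschitz, contractive optimization step. It uses a bound on the constants in these assumptions, but no information on the time constant of the plant. We prove global exponential convergence and a tracking bound for every ratio of the two timescales, with constants independent of that ratio. For constant additive disturbances, exact measurements and exact re-optimization, the controller attains any rate below one half of the plant's decay rate. Conversely, if the optimizer depends nondegenerately on the disturbance and the bound on the constants is large enough, no causal deterministic controller can guarantee more than one half over this plant class, even if it knows the time constant.
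\end{abstract}

\begin{keyword}
online feedback optimization \sep timescale separation \sep sampled-data control \sep fundamental limitations
\end{keyword}
\end{frontmatter}

\section{Introduction}

In Online Feedback Optimization (OFO) \cite{survey}, an optimization algorithm runs in closed loop with a stable plant, and measurements take the place of the steady-state model. Its appeal is that neither the dynamics nor the disturbances have to be known. Its weakness is that a transient output can be mistaken for a steady state. The standard remedy is timescale separation, obtained through a small gain \cite{hauswirth,carnevale} or a long sampling period \cite{belgioioso}. The controller must then be tuned to the slowest plant it may meet.

Three ways around this requirement have been explored. The first restricts the problem. Bianchi and D\"orfler \cite{bd} proved that the gradient controller is stable for every gain under a dominance condition that does not involve the time constant of the plant. They later obtained a small-gain counterpart for monotone plants \cite{bdmono}. When these conditions fail, they are restored by regularization, which moves the optimizer. The second way uses a dynamic model. For linear plants, Yousefi and Simpson-Porco \cite{yousefi} recover the open-loop decay rate by means of an estimator; see also \cite{lawrence,bianchin}. The third way, known from integral control, adaptively lowers the gain or lengthens the sampling period \cite{logemann,ozdemir}. These schemes aim at asymptotic regulation, and we know of none whose transient and tracking bounds are uniform in the speed of the plant.

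The paper \cite{bd} closes by asking for controllers designed to avoid timescale separation. Two questions arise. Can its scaling-invariant guarantee be obtained without dominance, without bias and without a dynamic model? And how much slower than the plant must the closed loop be?

\emph{Contributions}: We answer both questions for globally Lipschitz, exponentially stable plants with a nonvanishing steady-state response. Let $\lambda$ be the decay rate of the plant and $\alpha$ the sampling frequency. The controller knows a bound $L$ on constants that do not change when time is rescaled, and it knows nothing about $\lambda$.
\begin{itemize}
\item Given a Lipschitz optimization step with a known contraction factor, one controller works for all $\lambda,\alpha>0$ (Theorem~\ref{th:iss}). Its convergence rate is of order $\min\{\lambda,\alpha\}$, as in \cite{bd}, but no dominance condition is imposed. Its tracking gain is of order $1/\lambda+1/\alpha$.
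\item With exact re-optimization, constant disturbances and exact measurements, any rate below $\lambda/2$ is attained (Theorem~\ref{th:rate}). For additive disturbances, this step needs only the cost and the sensitivity.
\item If the optimizer depends nondegenerately on an additive disturbance and $L$ is large, no causal deterministic controller guarantees a rate above $\lambda/2$, even knowing $\lambda$. Randomized controllers obey the same limit as $L\to\infty$ (Theorem~\ref{th:lower}).
\end{itemize}
In this worst-case sense, the separation that OFO needs is a factor of two, and it can be approached without tuning the controller to the speed of the plant.

Several ingredients are borrowed. The $\max$-type Lyapunov function follows \cite{bd}, and long holds are analyzed in the spirit of \cite{belgioioso}. Re-optimizing after a bias correction is classical in real-time optimization \cite{marchetti}. Triggering updates when the plant has settled appears in \cite{poveda}. Our way of reading the timescale from the plant recalls relay autotuning \cite{astrom} and the self-clocking and backoff of congestion control \cite{jacobson}. The lower bound builds a resisting oracle \cite{nemirovski} into a time-invariant plant.

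Section~\ref{sec:setup} states the problem. Section~\ref{sec:main} presents the controller and its analysis. Section~\ref{sec:lower} proves the lower bound, Section~\ref{sec:example} gives an example, and Section~\ref{sec:end} discusses limitations.

\subsection{Notation}
Norms are Euclidean and $t_+=\max\{t,0\}$. A map of several arguments is called $L$-Lipschitz if it is globally $L$-Lipschitz in each of them. The diameter of a set may be infinite.

\section{OFO with an unknown timescale}\label{sec:setup}

The plant is
\begin{equation}\label{eq:plant}
\dot x=\lambda f(x,u,w),\qquad y=g(x,w),
\end{equation}
where $x\in\R^n$, $u\in\U\subseteq\R^m$, $y\in\R^p$, and $w\in\mathcal W$ is an unmeasured disturbance. The maps $f,g$, the dimension $n$ and the speed $\lambda>0$ are unknown. A single constant $L\ge1$ is used in all assumptions, and increasing it weakens them.

\begin{assumption}\label{as:plant}
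There are a map $s$ with $f(s(u,w),u,w)=0$ and a function $W$ with
\[
\|x-s(u,w)\|\le W(x,u,w)\le L\|x-s(u,w)\|.
\]
The maps $f,g,W$ are $L$-Lipschitz. For constant $u$ and $w$, the solutions of \eqref{eq:plant} satisfy $W(x(t),u,w)\le e^{-\lambda t}W(x(0),u,w)$.
\end{assumption}

If this holds for one $\lambda$, it holds for all $\lambda$ with the same $L$. Evaluating $W$ at steady states shows that $s$ is $L$-Lipschitz. Hence $h(u,w):=g(s(u,w),w)$ is $2L^2$-Lipschitz. The goal is to track
\begin{equation}\label{eq:opt}
u^\star(w)=\operatorname*{argmin}_{u\in\U}\ \Phi(u,h(u,w)),\qquad x^\star(w)=s(u^\star(w),w).
\end{equation}
We assume that an algorithm is available that would solve \eqref{eq:opt} if the plant were static.

\begin{assumption}\label{as:alg}
The map $u^\star$ is single-valued and $L$-Lipschitz. There are a known $L$-Lipschitz map $\T:\U\times\R^p\to\U$ and a known $q\in[0,1)$ such that, for all $z\in\U$ and $w\in\mathcal W$,
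\[
\|\T(z,h(z,w))-u^\star(w)\|\le q\|z-u^\star(w)\|.
\]
\end{assumption}

In the usual OFO setting, $\U$ is closed and convex, $\mathcal W=\R^p$, and $h(u,w)=h_0(u)+w$ with known sensitivity $\nabla h_0$. One choice is the projected gradient step
\[
\T(z,y)=\operatorname{proj}_\U\big(z-\eta F(z,y)\big),\qquad F=\nabla_u\Phi+\nabla h_0^\top\nabla_y\Phi .
\]
It satisfies Assumption~\ref{as:alg} if $F$ is Lipschitz, the reduced cost is strongly convex uniformly in $w$, and $\eta$ is small in terms of these static data. Another choice is \emph{exact re-optimization},
\begin{equation}\label{eq:exact}
\T(z,y)=\operatorname*{argmin}_{u\in\U}\ \Phi\big(u,\,y+h_0(u)-h_0(z)\big)=u^\star(y-h_0(z)).
\end{equation}
It has $q=0$ whenever $u^\star$ is Lipschitz. It uses only increments of $h_0$, which are integrals of the sensitivity.

Finally, the input must have some effect on the steady-state output.

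\begin{assumption}\label{as:probe}
For each $z\in\U$ and each real $\eta\in[0,\diam\U]$, a point $P(z,\eta)\in\U$ is known such that $\|P(z,\eta)-z\|\le\eta$ and, for all $w$,
\[
\|h(P(z,\eta),w)-h(z,w)\|\ge\eta/L .
\]
\end{assumption}

The controller reads a measurement $\hat y$ of $y$ at the instants $k/\alpha$, $k=0,1,\dots$, and holds $u$ constant in between. Thus $\alpha$ sets the speed of the controller, as the gain does in \cite{bd}.

\section{Stability for all timescales}\label{sec:main}

\subsection{Main idea}

The controller uses the plant as a clock. It perturbs its setpoint $z$ by a small fraction of the \emph{residual}
\[
r=\|\T(z,\hat y)-z\|,
\]
and it measures the time $\Theta$ that the output needs to respond $J$ times. It then makes $M$ updates, each held for time $\Theta$.

If $\lambda\Theta$ is large, the plant settles between updates and they make progress. If $\lambda\Theta$ is not large, the output has moved faster than the probe can explain. The plant must then be in a transient much larger than $r$, and the updates are too small to disturb its decay. The error decreases in both cases, so the controller need not know which one occurred.

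Fix $\rho=1/(4L^4)$, integers $M\ge4$ and $J\ge1$, a number $\Gamma\ge1$, and a noise floor $\delta\ge0$ with $\delta\le\diam\U$.

\medskip\noindent\textbf{Algorithm 1.} Starting from any $z(0)\in\U$, repeat the following \emph{cycle}.

\smallskip\noindent\emph{Listening phase} ($z$ is frozen).
\begin{enumerate}
\item \emph{Reset.} Set $R\leftarrow\max\{r,\delta\}$ and $j\leftarrow0$.
\item \emph{Call.} Store $\bar y\leftarrow\hat y$. Apply $u=P(z,\rho R)$ and $u=z$ in alternating blocks. A block that starts $k$ samples after the start of the call lasts $\lfloor k/M\rfloor+1$ samples. End the call at the first later sampling instant with $\|\hat y-\bar y\|\ge\rho R/(4L)$. This event is an \emph{echo}.
\item If $r>2R$, go to Step 1. Otherwise set $j\leftarrow j+1$, and go to Step 2 if $j<J$.
\end{enumerate}
\emph{Optimizing phase.}
\begin{enumerate}\setcounter{enumi}{3}
\item Let $\Theta$ be the time since the start of the cycle, and store $\bar y\leftarrow\hat y$. Repeat $M$ times: update $z\leftarrow\T(z,\hat y)$ and apply $u=z$ for time $\Theta$. If $\|\hat y-\bar y\|>\Gamma R$ at a sampling instant before the end, \emph{abort}: end the cycle there, without any further update.
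\end{enumerate}
All durations are counted in samples, so neither $\alpha$ nor $\lambda$ appears in the algorithm. The input always lies in $\U$.

\subsection{Main result}

Define
\[
\epsilon(t)=\|x(t)-x^\star(w(t))\|+\|u(t)-u^\star(w(t))\|,
\]
and let $\epsilon_0$ be the same quantity at $t=0$ with $z(0)$ in place of $u(0)$.

\begin{theorem}\label{th:iss}
For every $L$ and $q$ there are parameters $M,\Gamma,J$ and constants $K,c>0$, depending only on $L$ and $q$, with the following property. Let Assumptions~\ref{as:plant}--\ref{as:probe} hold, let $w(\cdot)$ be $\sigma$-Lipschitz, and let $\|\hat y-y\|\le\rho\delta/(16L)$ at all sampling instants. Then, for all $\lambda,\alpha>0$ and all $x(0),z(0)$, Algorithm 1 ensures
\begin{equation}\label{eq:iss}
\epsilon(t)\le K\big(e^{-ct/T}\epsilon_0+T\sigma+\delta\big)\quad\text{for all }t\ge0,\qquad T:=\frac1\lambda+\frac1\alpha .
\end{equation}
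\end{theorem}

For $\sigma=\delta=0$, the loop therefore converges exponentially to the exact optimizer.

\begin{theorem}\label{th:rate}
Let $q=0$ and $\nu\in(0,1/2)$. The parameters and constants in Theorem~\ref{th:iss} can be chosen, depending only on $L$ and $\nu$, so that for $\sigma=\delta=0$ one also has
\begin{equation}\label{eq:rate}
\epsilon(t)\le Ke^{-\nu\lambda(t-K/\alpha)_+}\,\epsilon_0\quad\text{for all }t\ge0 .
\end{equation}
\end{theorem}

The order of the term $T\sigma$ cannot be improved by knowing $\lambda$. Indeed, suppose that a controller sampled at frequency $\alpha$ keeps $\epsilon\le\eta$. Then $\|\dot x\|\le\lambda L\eta$, so $x^\star$ moves by at most $(L+2)\eta$ in time $1/\lambda$. Also, $u^\star$ moves by at most $2\eta$ in a sampling period. If both drift along straight lines at speeds proportional to $\sigma$, then $\eta$ is at least proportional to $T\sigma$.

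\subsection{Estimates for one cycle}

We rescale time so that $\lambda=1$. The sampling period becomes $\Delta=\lambda/\alpha$, and $\sigma$ now denotes the rescaled Lipschitz constant of $w$. Put
\[
d=(1+\Delta)\sigma+\delta,\qquad\beta=1-1/M\ge3/4 .
\]
In the original units, $d$ is the term $T\sigma+\delta$ in \eqref{eq:iss}.

Constants may change from line to line. Those written $C$ depend only on $L,q$, and those written $C_M$ only on $L,q,M$. Those written $K$ or $c$ may also depend on $\Gamma$, $J$ and a threshold $\Theta_0\ge1$ used in the analysis. None depends on $\Delta$. We will choose $M$ first, then $\Gamma$ and $\Theta_0$, and finally $J$.

The setpoint error, the plant transient and their sum are
\[
a=\|z-u^\star(w)\|,\qquad b=W(x,z,w),\qquad E=a+b .
\]
For fixed $v\in\U$, comparison with the flow for frozen $(v,w(t))$ gives, almost everywhere,
\begin{equation}\label{eq:flow}
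\tfrac{\mathrm d}{\mathrm dt}W(x,v,w)\le-W(x,v,w)+L^2\|u-v\|+L\sigma .
\end{equation}
While $z$ is constant, we also have
\begin{equation}\label{eq:out}
|\dot a|\le L\sigma,\qquad\|y-h(z,w)\|\le Lb,\qquad\|\dot y\|\le L^2(b+\|u-z\|)+L\sigma .
\end{equation}
At a sampling instant, let $a^+,b^+$ be the values that an update would produce. Assumption~\ref{as:alg} and the triangle inequality give
\begin{equation}\label{eq:jump}
\begin{aligned}
a^+&\le qa+L^2b+\delta, & b^+&\le b+Lr,\\
r&\le2a+L^2b+\delta,\qquad & (1-q)a&\le r+L^2b+\delta .
\end{aligned}
\end{equation}

In the next three lemmas, time is measured from the start of a cycle, and $D\le(M+1)\Theta$ is its length. We write $a_i,b_i,E_i$ for the values at time $i\Theta$, before any update at that instant. In particular, the index $0$ refers to the start of the cycle. The first lemma also covers a listening phase that never ends.

\begin{lemma}\label{lem:listen}
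There is $t_*\le K(1+\Delta)$ such that, throughout the listening phase,
\begin{align}
R(t)+E(t)&\le C(E_0+\sigma t+d),\label{eq:L1}\\
R(t)+E(t)&\le K\big(e^{-\beta(t-t_*)_+}E_0+d\big).\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
We take $R$ right-continuous. It is nondecreasing, so \eqref{eq:flow} gives
\begin{equation}\label{eq:b}
b(t)\le e^{-t}b_0+L^2\rho R(t^-)+L\sigma .
\end{equation}
The value $R(t)$ is either $\delta$ or an earlier residual. By \eqref{eq:jump}, \eqref{eq:b} and $L^4\rho=1/4$,
\[
R(t)\le2(a_0+L\sigma t)+L^2b_0+R(t)/4+L^3\sigma+\delta .
\]
This proves \eqref{eq:L1}. Now set
\[
\tau_0=\log(32L^4),\quad\tau_1=2\big((M+1)\tau_0+3\Delta\big),\quad\tau_2=(2J+1)\tau_1,\quad t_*=\tau_2+3\Delta .
\]
For $t\le t_*$, \eqref{eq:L2} follows from \eqref{eq:L1}. Fix $t>t_*$, and put $I=[t-\tau_2,t]$ and $B=e^{-\beta(t-t_*)}E_0+d$.

\emph{A long call has small amplitude.} Suppose that a call has run for a time $\theta\ge\tau_1$ at $t_2\in I$, with no echo before $t_2$. We claim that its amplitude satisfies $R\le CB$.

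Its blocks so far have length at most $\theta/M+\Delta$. Let $t_s$ be the start of the block containing $t_2-\tau_0-\Delta$. Since $\theta\le t_2$, we have $t_s\ge\beta t_2-\tau_0-2\Delta$, and hence $e^{-t_s}b_0\le CB$. The preceding block started at least
\[
\theta-2\theta/M-\tau_0-3\Delta\ge M\tau_0
\]
after the start of the call. Both blocks are therefore longer than $\tau_0$.

Let $t_s'<t_2$ be the first sampling instant with $t_s'\ge t_s+\tau_0$. For each $\hat t\in\{t_s,t_s'\}$, the input has a constant value $v$ on $[\hat t-\tau_0,\hat t)$. One of these values is $z$ and the other is $P(z,\rho R)$. Since $W(x,v,w)\le b+L\rho R$, \eqref{eq:flow} and \eqref{eq:b} give
\[
\|y(\hat t)-h(v,w(\hat t))\|\le L\big(e^{-t_s}b_0+2L^2\rho Re^{-\tau_0}+L\sigma\big)\le\frac{\rho R}{16L}+CB .
\]
Assumption~\ref{as:probe} and $t_s'-t_s\le\tau_0+\Delta$ then yield
\[
\|y(t_s')-y(t_s)\|\ge\frac{7\rho R}{8L}-CB .
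\]
Neither instant is an echo and $\delta\le R$, so the left side is at most $5\rho R/(8L)$. The claim follows.

\emph{The final amplitude is small.} For sampling instants $t'<t''$ in $I$, \eqref{eq:out} and \eqref{eq:b} give
\begin{equation}\label{eq:dr}
|r(t'')-r(t')|\le L^2\big(b(t')+b(t'')\big)+Kd\le\tfrac12R(t''^-)+KB .
\end{equation}
Suppose that $I$ contains at least two resets, and let $t'<t''$ be the last two. Then $r(t')=R(t''^-)$ and $r(t'')>2R(t''^-)$. So \eqref{eq:dr} gives first $R(t''^-)\le KB$ and then $R(t)=r(t'')\le KB$.

Otherwise, $I$ contains at most $2J$ echoes. It therefore contains an echo-free open interval of length $\tau_1$, with right endpoint $t_2$. By the claim, $R(t_2^-)\le CB$. At most one reset follows, at some $t''\in[t_2,t]$. Every call starts with $r\le2R$, so $r\le3R$ at all its sampling instants before the echo. Applying \eqref{eq:dr} with $t'=t''-\Delta$ again gives $R(t)\le KB$.

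Finally, \eqref{eq:b} gives $b\le KB$ on $I$. At the last sampling instant up to $t$ we have $r\le3R(t)$, so \eqref{eq:jump} and \eqref{eq:out} give $a(t)\le KB$.
\end{proof}

From now on, $R$ denotes the amplitude at the end of the listening phase, and $d'=d+\sigma\Theta$.

\begin{lemma}\label{lem:opt}
The following hold in the optimizing phase.
\begin{itemize}
\item[(i)] With $S=C_M\Gamma R+C\sigma\min\{D,1+\Delta\}$,
\[
b(t)\le e^{-t}b_0+S,\qquad(1-q)a(t)\le L^2e^{-\max\{\Theta,t-\Delta\}}b_0+S .
\]
In particular, $E(t)\le K(e^{-\beta(\Theta-t_*)_+}E_0+d)$.
\item[(ii)] At time $t=i\Theta+\theta$ in the $i$-th hold, where $0\le\theta\le\Theta$,
\[
a(t)\le qa_i+L^2b_i+Cd',\qquad b(t)\le Ce^{-\theta}E_i+Cd' .
\]
In particular, $E(t)\le C_M(E_1+d')$.
\item[(iii)] If $\Gamma$ is large enough in terms of $L,q,M$, every aborted cycle satisfies $E_1\le C(e^{-\Theta}b_0+d')$.
\end{itemize}
\end{lemma}

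\begin{proof}
(i) Let $z_0$ be the setpoint of the listening phase. That phase ends with $r\le2R$. Hence, for any $z\in\U$ and any $\hat y$ with $\|\hat y-\bar y\|\le\Gamma R$,
\[
\|\T(z,\hat y)-z_0\|\le L\|z-z_0\|+L\Gamma R+2R .
\]
By induction over the at most $M$ updates, their total length is at most $C_M\Gamma R$. The same bound holds for the residual at every sampling instant in $[\Theta,D)$, before or after an update.

The bound on $b$ now follows from \eqref{eq:flow} and $b^+\le b+Lr$. For the bound on $a$, apply the last inequality of \eqref{eq:jump} at the latest sampling instant $t'\le t$ in $[\Theta,D)$, and use $t-t'\le\Delta$ and $\delta\le R$. The bound on $E$ follows from \eqref{eq:L2} at time $\Theta$.

(ii) Apply \eqref{eq:jump} at the update, and \eqref{eq:flow} and \eqref{eq:out} during the hold. Then iterate at most $M$ times.

(iii) We have $\|\hat y-h(u^\star(w),w)\|\le CE+\delta$, and $w\mapsto h(u^\star(w),w)$ is $C$-Lipschitz. By (ii), an abort therefore implies $\Gamma R\le C_M(E_1+d')$. Moreover, \eqref{eq:jump}, \eqref{eq:b} and $r(\Theta)\le2R$ give
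\[
E_1\le C(R+e^{-\Theta}b_0+d).
\]
Thus $\Gamma R\le C_M(R+e^{-\Theta}b_0+d')$. For $\Gamma\ge2C_M$ we obtain $R\le e^{-\Theta}b_0+d'$, and the claim follows.
\end{proof}

We measure progress by
\[
V=\max\{b,\xi a\},\qquad\xi=\frac{1-q}{3L^2},
\]
which satisfies $V\le E\le CV$. Let $V_0$ be its value at the start of the cycle. The next lemma shows that cycles too short for the plant to settle do no harm.

\begin{lemma}\label{lem:short}
If $J$ is large enough in terms of $L,q,M,\Gamma,\Theta_0$, every cycle with $\Theta\le\Theta_0$ has $\Delta\le1$ and
\[
V(D)\le e^{-D/2}V_0+K\sigma D .
\]
\end{lemma}

\begin{proof}
Since $J\Delta\le\Theta$, taking $J\ge\Theta_0$ ensures $\Delta\le1$. In each of the last $J$ calls, the true output moves by at least $\rho R/(8L)$. By \eqref{eq:out} and \eqref{eq:b}, its speed is at most $C(b_0+R+\sigma)$. Hence $JR\le C\Theta(b_0+R+\sigma)$. For $J\ge2C\Theta_0$, this gives
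\[
R\le C\Theta(b_0+\sigma)/J .
\]
Lemma~\ref{lem:opt}(i), the choice of $\xi$ and $e^\Delta\le3$ now imply
\[
V(D)\le e^{-D}b_0+S\le\big(e^{-D}+C_M\Gamma D/J\big)V_0+K\sigma D .
\]
Since $e^{-D/2}-e^{-D}\ge\frac D2e^{-(M+1)\Theta_0}$, it suffices to require also $J\ge2C_M\Gamma e^{(M+1)\Theta_0}$.
\end{proof}

\subsection{Proofs of the main result}

\begin{proof}[Proof of Theorem~\ref{th:iss}]
Consider a cycle that is not aborted. Lemma~\ref{lem:opt}(ii) gives $b_i\le C_M(e^{-\Theta}E_1+d')$ for $2\le i\le M+1$, as well as $a_2\le C(E_1+d')$ and
\[
a_{M+1}\le q^{M-1}a_2+L^2\sum_{i=2}^Mb_i+C_Md' .
\]
By \eqref{eq:L1}, $E_1\le C(E_0+d')$. Therefore
\begin{equation}\label{eq:long}
V(D)\le\big(Cq^{M-1}+C_Me^{-\Theta}\big)V_0+C_Md' .
\end{equation}
By Lemma~\ref{lem:opt}(ii)--(iii), \eqref{eq:long} also holds for aborted cycles. Choose $M$ so that $Cq^{M-1}\le1/4$. Then choose $\Gamma$ as in Lemma~\ref{lem:opt}, $\Theta_0$ so that $C_Me^{-\Theta_0}\le1/4$, and $J$ as in Lemma~\ref{lem:short}.

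By Lemma~\ref{lem:opt}(i), there is a constant $K_1$ such that $V(D)\le e^{-\Theta/2}V_0+Kd$ whenever $\Theta\ge K_1(1+\Delta)$. If $\Theta_0<\Theta<K_1(1+\Delta)$, then $d'\le Kd$, and \eqref{eq:long} gives $V(D)\le V_0/2+Kd$. If $\Theta\le\Theta_0$, Lemma~\ref{lem:short} applies. With $\gamma=c/(1+\Delta)$ and $c$ small, every finite cycle thus satisfies
\begin{equation}\label{eq:cycle}
V(D)\le e^{-\gamma D}V_0+K(1-e^{-\gamma D})d .
\end{equation}
To justify the last factor, note that $D\ge\max\{1,\Delta\}$ if $\Theta>\Theta_0$, so that $\gamma D\ge c/2$. If $\Theta\le\Theta_0$, then $\Delta\le1$ and $D\le(M+1)\Theta_0$, so that $D\le K(1-e^{-\gamma D})$.

Iterating \eqref{eq:cycle} gives $V(t_k)\le e^{-\gamma t_k}V(0)+Kd$ at the start $t_k$ of each cycle. Cycles last at least $\Delta$, so they cover all times.

Within a cycle, $\epsilon\le C(R(t)+E(t))$ while listening and $\epsilon\le CE(t)$ while optimizing. Take $c\le\beta/(M+1)$. Since $\gamma t_*\le K$ and $D\le(M+1)\Theta$, \eqref{eq:L2} and Lemma~\ref{lem:opt}(i) give
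\[
\epsilon(t)\le K\big(e^{-\gamma(t-t_k)}V(t_k)+d\big)
\]
throughout the cycle, even if it never ends. Finally, $V(0)\le C\epsilon_0$. Undoing the time rescaling gives \eqref{eq:iss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Now $q=d=d'=0$. For $i\ge1$, Lemma~\ref{lem:opt}(ii) gives $a_{i+1}\le L^2b_i$ and $b_{i+1}\le Ce^{-\Theta}E_i$. Hence
\[
E_{i+1}\le CE_i,\qquad E_{i+2}\le Ce^{-\Theta}E_i .
\]
So two holds reduce the error as much as the plant decays in one. At time $t=i\Theta+\theta$ in the $i$-th hold, we get
\[
E(t)\le\begin{cases}
CE_i\le C_Me^{-(i-1)\Theta/2}E_1,&i\text{ odd},\\
Ce^{-\theta}E_{i-1}\le C_Me^{-\theta-(i-2)\Theta/2}E_1,&i\text{ even}.
\end{cases}
\]
In both cases,
\begin{equation}\label{eq:half}
E(t)\le C_Me^{\Theta-t/2}E_1 .
\end{equation}
If the cycle is not aborted, then $\Theta\le D/M$ and $E_1\le CE_0$. If it is aborted, then $E_1\le Ce^{-\Theta}E_0$. Either way, $V(D)\le C_Me^{-(1/2-1/M)D}V_0$.

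In addition to the previous requirements, choose $M$ with $\nu\le1/2-2/M$, and $\Theta_0$ with $e^{\Theta_0/M}\ge C_M$. Then $V(D)\le e^{-\nu D}V_0$ if $\Theta>\Theta_0$. Lemma~\ref{lem:short} gives the same bound if $\Theta\le\Theta_0$.

It remains to bound the error inside a cycle. While listening, \eqref{eq:L2} gives $\epsilon(t)\le Ke^{t_*-\beta t}E_0$. While optimizing, \eqref{eq:L2} at time $\Theta$ and \eqref{eq:half} give
\[
\epsilon(t)\le Ke^{t_*+\Theta/M-t/2}E_0\le Ke^{t_*-\nu t}E_0,
\]
because $t\ge\Theta$. Chaining the cycles yields $\epsilon(t)\le Ke^{K\Delta-\nu t}\epsilon_0$ for all $t\ge0$. Theorem~\ref{th:iss} also gives $\epsilon(t)\le K\epsilon_0$. These two bounds imply \eqref{eq:rate} in the original units.
\end{proof}

\subsection{On the assumptions}

Assumption~\ref{as:plant} is exponential stability in Lyapunov form. Suppose that $f,g,s$ are Lipschitz. Suppose also that, for constant $(u,w)$, the flow $\varphi_t$ of $\dot x=f(x,u,w)$ satisfies
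\[
\|\varphi_t(x)-s(u,w)\|\le L_0e^{-(1+\eta)t}\|x-s(u,w)\|
\]
for some $\eta>0$. The classical choice $W=\sup_{t\ge0}e^t\|\varphi_t(x)-s(u,w)\|$ then works. Indeed, the supremum can be restricted to $t\le(\log L_0)/\eta$, so $W$ is Lipschitz by Gr\"onwall's inequality. Thus $\lambda$ can be any number below the uniform decay exponent of the plant, at the price of a larger $L$.

Assumption~\ref{as:probe} needs only one effective input direction. Let $h(u,w)=Hu+w$. If $\U=\R^m$ and $H\ne0$, take $P(z,\eta)=z+\eta v$ for a unit vector $v\notin\ker H$. If $\U$ is compact and convex and $H\U$ is not a single point, take
\[
P(z,\eta)=z+\frac{\eta}{\diam\U}(z'-z),
\]
where $z'\in\U$ maximizes $\|H(z'-z)\|$. For nonlinear $h_0$ that is bi-Lipschitz on $\U$, the same formula works with $z'$ farthest from $z$.

Our assumptions do not contain those of \cite{bd}, which needs neither Assumption~\ref{as:probe} nor a global Lipschitz bound in $x$. What we remove is the dominance condition: the loop gain may be arbitrarily large.

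\section{The factor two is necessary}\label{sec:lower}

A \emph{causal controller} is any rule that determines $u(t)\in\U$ from the output on $[0,t]$. We require only that the closed loop has a unique solution on every such interval, with measurable, locally bounded input. The controller may know $\lambda$, $h$ and $\Phi$, and it measures $y$ continuously and exactly. A randomized controller depends in addition, measurably, on a random seed.

\begin{assumption}\label{as:nondeg}
We have $\mathcal W=\R^p$ and $h(u,w)=h_0(u)+w$, with $h_0$ Lipschitz on $\R^m$. There are $\bar w,v\in\R^p$ and $\kappa>0$ such that $\pi(\omega):=u^\star(\bar w+\omega v)$ satisfies
\[
\|\pi(\omega)-\pi(\omega')\|\ge\kappa|\omega-\omega'|\quad\text{for all }\omega,\omega'\in[0,1].
\]
\end{assumption}

The last condition holds whenever $u^\star$ is continuously differentiable and nonconstant on some open ball.

\begin{theorem}\label{th:lower}
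Let Assumption~\ref{as:nondeg} hold.
\begin{itemize}
\item[(i)] There is $L$ with the following property. For every $\lambda>0$ and every deterministic causal controller, there are a plant satisfying Assumption~\ref{as:plant} with steady-state output map $h$, a constant $w$ and an initial state such that
\[
\limsup_{t\to\infty}e^{\lambda t/2}\|u(t)-u^\star(w)\|>0 .
\]
\item[(ii)] For every $\nu>1/2$ there is $L$ such that the same holds for randomized controllers, with the conclusion that, almost surely,
\[
\limsup_{t\to\infty}e^{\nu\lambda t}\|u(t)-u^\star(w)\|=\infty .
\]
The plant, $w$ and the initial state do not depend on the seed.
\end{itemize}
\end{theorem}

\begin{proof}
Rescale time so that $\lambda=1$. We build a plant that reveals the disturbance one digit at a time as it comes to rest, and that is disturbed by every motion of the input.

\emph{The plants.} Fix an integer $N\ge2$, and let $\ell=2N-1$ and $\mu=2\ell^2/\kappa$. Consider the numbers $\omega\in[0,1]$ whose base-$\ell$ digits lie in $\{0,2,\dots,\ell-1\}$. Let $\omega_k$ be the truncation of $\omega$ to $k$ digits. Define $Q_\omega(\ell^{-k})=\omega_k$ for $k\ge0$, interpolate linearly, and set $Q_\omega=0$ on $[1,\infty)$ and $Q_\omega=\omega$ on $(-\infty,0]$. This function is $1$-Lipschitz. On $[\ell^{-k},\infty)$ it depends only on the first $k$ digits.

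The plant has state $x=(\zeta,\chi)\in\R^m\times\R$ and equations
\begin{equation}\label{eq:bad}
\begin{aligned}
\dot\zeta&=2(u-\zeta),\qquad\dot\chi=-\chi+2\mu\|u-\zeta\|,\\
y&=h_0(\zeta)+w+(Q_\omega(\chi)-\omega)v .
\end{aligned}
\end{equation}
Its steady state is $(u,0)$, with output $h(u,w)$. For constant $u$, the function $W=|\chi|+(1+2\mu)\|\zeta-u\|$ satisfies $\dot W\le-W$. So Assumption~\ref{as:plant} holds with a constant $L$ independent of $\omega$.

Choose $w=\bar w+\omega v$, $\zeta(0)=0$ and $\chi(0)=1$. Then $u^\star(w)=\pi(\omega)$ and
\[
y=h_0(\zeta)+\bar w+Q_\omega(\chi)v .
\]

\emph{What the controller knows.} Fix a deterministic controller, and let $t_k$ be the first time at which $\chi=\ell^{-k}$. If some $t_k$ is infinite, then $\chi$ does not tend to zero. Hence $u$ does not converge, and both conclusions hold.

By causality, $t_k$ and $\zeta(t_k)$ depend only on the first $k$ digits. The $N$ choices of the next digit confine $\omega$ to $N$ intervals at mutual distance at least $\ell^{-k-1}$. Put $c_0=\kappa/(2\ell)$. At most one of these intervals has an image under $\pi$ at distance less than $c_0\ell^{-k}$ from $\zeta(t_k)$. Call the corresponding digit \emph{excluded}. If there is none, or if $t_k=\infty$, exclude the digit $0$.

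Call $k$ \emph{good} if digit $k+1$ of $\omega$ is not the excluded one, and let $G_k$ count the good indices below $k$. Suppose that all $t_k$ are finite, and set
\[
\varepsilon_k=\|\zeta(t_k)-\pi(\omega)\|,\qquad\bar\varepsilon_k=\max\{\varepsilon_k,c_0\ell^{-k}\}.
\]
For good $k$, we have $\bar\varepsilon_k=\varepsilon_k$.

\emph{Moving costs time.} Integrating $\dot\chi=-\chi+\mu\|\dot\zeta\|$ over $[t_k,t_{k+1}]$ gives
\[
\ell^{-k-1}\ge e^{-(t_{k+1}-t_k)}\big(\ell^{-k}+\mu|\varepsilon_k-\varepsilon_{k+1}|\big).
\]
Since $\mu\ell^k\ge1/\bar\varepsilon_{k+1}$, it follows that
\[
e^{t_{k+1}-t_k}\ge\ell\Big(1+\frac{|\varepsilon_k-\varepsilon_{k+1}|}{\bar\varepsilon_{k+1}}\Big)\ge\ell\max\Big\{1,\frac{\varepsilon_k}{\bar\varepsilon_{k+1}}\Big\}.
\]
In particular, $t_k\ge k\log\ell$. The right side is always at least $\bar\varepsilon_k/\bar\varepsilon_{k+1}$, and it is at least $\ell\bar\varepsilon_k/\bar\varepsilon_{k+1}$ for good $k$. Multiply these inequalities, and use $\bar\varepsilon_0\ge c_0$ and $\ell^k\ge c_0/\bar\varepsilon_k$. This gives
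\[
e^{t_k}\ge\ell^{G_k}\,c_0/\bar\varepsilon_k\ge(c_0/\bar\varepsilon_k)^{1+G_k/k}.
\]
Thus, for every good $k\ge1$,
\begin{equation}\label{eq:lb}
\|\zeta(t_k)-u^\star(w)\|\ge c_0\exp\Big(-\frac{t_k}{1+G_k/k}\Big).
\end{equation}

\emph{Proof of (i).} Take $N=2$ and choose the digits successively, always avoiding the excluded one. Then $G_k=k$. If $\|u-u^\star\|=o(e^{-t/2})$, the first equation in \eqref{eq:bad} gives $\|\zeta-u^\star\|=o(e^{-t/2})$. This contradicts \eqref{eq:lb}.

\emph{Proof of (ii).} We may assume $\nu<1$. Choose $N$ with $1/(2-1/N)<\nu$, and draw the digits independently and uniformly. For a fixed seed, the excluded digit is determined by the earlier digits. Hence the indices are good independently, each with probability $1-1/N$, and $G_k/k\to1-1/N$ almost surely. By \eqref{eq:lb}, $\|\zeta-u^\star\|$ is not $O(e^{-\nu t})$, and so neither is $\|u-u^\star\|$. By Fubini's theorem, some $\omega$ has this property for almost every seed.
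\end{proof}

\begin{corollary}
Let Assumptions~\ref{as:probe} and \ref{as:nondeg} hold, let $u^\star$ be Lipschitz, and let $L$ be large enough. Consider constant disturbances and exact measurements. The supremum of the exponential rates that a deterministic causal controller can guarantee, over all plants satisfying Assumption~\ref{as:plant} with the given $h$, is $\lambda/2$. This holds whether or not $\lambda$ is known.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:rate} for the step \eqref{eq:exact} with Theorem~\ref{th:lower}(i).
\end{proof}

The plants \eqref{eq:bad} are not differentiable, but this is inessential for uniform estimates. Let $h_0$ be smooth, take $N=2$, fix $k$, and set all digits after the first $k+1$ to zero. Replace $\|u-\zeta\|$ in \eqref{eq:bad} by $\sqrt{\|u-\zeta\|^2+\eta^2}$, where $2\mu\eta=3^{-k-2}$. Interpolate $Q_\omega$ by smooth steps of slope at most $2$. This plant is smooth and has the same $h$. It satisfies Assumption~\ref{as:plant}, with $|\chi-2\mu\eta|$ in place of $|\chi|$ in $W$ and with $L$ independent of $k$. Since $\dot\chi\ge-\chi+\mu\|\dot\zeta\|$, the proof of \eqref{eq:lb} applies up to index $k$. As $k$ is arbitrary, no deterministic controller achieves \eqref{eq:rate} with $\nu>1/2$ and a common $K$ on all smooth plants of the class.

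\section{An example}\label{sec:example}

Consider the stable, nonminimum-phase plant
\[
\dot x_1=\lambda(u-x_1),\qquad\dot x_2=2\lambda(u-x_2),\qquad y=4x_1-3x_2+w,
\]
with $\U=\R$ and $\Phi=y^2/2$. Here $h(u,w)=u+w$ and $u^\star(w)=-w$. For $\lambda=1$, the transfer function is
\[
G(\mathsf s)=\frac{2(1-\mathsf s)}{(\mathsf s+1)(\mathsf s+2)} .
\]

No real rational controller $u=-\mathcal K(\mathsf s/\alpha)y$ is both exact and stable for all $\alpha$. Exactness requires a pole of $\mathcal K$ at zero. For large $\alpha$, the function $\mathcal K(\mathsf s/\alpha)$ is then large and of constant sign on $[1/2,2]$, where $G$ changes sign. So $1+G(\mathsf s)\mathcal K(\mathsf s/\alpha)$ has a positive real zero.

The remedy of \cite{bd} is to add $\mu u^2/2$ to the cost and use $\dot u=-\alpha(\mu u+y)$. As $\alpha\to\infty$, two closed-loop poles approach the roots of $\mu\mathsf s^2+(3\mu-2)\mathsf s+2\mu+2$. Stability for all gains therefore needs $\mu\ge2/3$. The steady-state output is $\mu w/(1+\mu)$, so at least $40\%$ of the disturbance is left uncompensated.

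By contrast, Assumptions~\ref{as:plant}--\ref{as:probe} hold with $L=5$, $q=0$, $W=\|x-(u,u)\|$, $\T(z,y)=z-y$ and $P(z,\eta)=z+\eta$. Given $\nu<1/2$ and exact measurements, one tuning of Algorithm 1 rejects every constant disturbance completely, at rate $\nu\lambda$, for all $\lambda$ and $\alpha$.

\section{Conclusion and research directions}\label{sec:end}

Under Assumptions~\ref{as:plant}--\ref{as:probe}, scaling-invariant stability of OFO requires neither dominance nor regularization. For nondegenerate problems with constant additive disturbances and large $L$, the best worst-case rate is one half of the decay rate of the plant.

The parameters produced by our proof are large, especially for $\nu$ close to $1/2$, and we have not tested the controller numerically. Finding economical tunings is the main practical question. The controller also needs the bound $L$ and, with noisy measurements, a bound on the noise. Finally, our lower bound uses nonlinear plants with large $L$. It does not determine the optimal rate for small $L$ or for unknown linear plants.

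\end{document}
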